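\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\kL}{\kappa_{\mathrm L}}
\newcommand{\kU}{\kappa_{\mathrm U}}
\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lU}{\lambda_{\mathrm U}}

\begin{document}
\title{Lower bounds for measuring and testing tail equivalence of extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koike, Kato and Yoshiba introduced a measure and a test that compare two copulas through their tail orders and tail order parameters.
We study how far their results can be sharpened for extreme-value copulas of arbitrary dimension.
We first show that the diagonal of the survival copula of every extreme-value copula is a probability generating function.
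We also prove a lower bound on tail asymmetry, attained in every dimension $d\ge3$, which implies that the only tail symmetric extreme-value copulas are products of comonotone copulas.
We then compare the upper tails of two extreme-value copulas from $n$ observations with known margins, assuming that the tail orders are at most $k$ and that the tail order parameters exceed a small positive constant.
For procedures that retain only the least extreme component of each observation, the optimal rate of estimation and testing is $(\log n)^k/\sqrt n$ in every dimension $d\ge\log n$.
For unrestricted procedures it is $1/\sqrt n$, with constants that do not depend on the dimension.
\end{abstract}

\section{Introduction}

Whether two groups of risks are equally prone to simultaneous extremes is a basic question of risk management.
It concerns a limit, whereas data describe finite thresholds.
One would therefore like to know what a finite threshold reveals about the limit, and how small a difference between two tails can be detected.

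Let $C$ be a $d$-dimensional copula, $d\ge2$.
If $C(u,\dots,u)\sim\lambda u^{\kappa}$ as $u\downarrow0$, with $\lambda\in(0,\infty)$, then $\kappa$ is the \emph{tail order} and $\lambda$ the \emph{tail order parameter} of $C$ (Hua and Joe, 2011).
We denote this pair by $(\kL,\lL)$.
The corresponding pair for the survival copula $\hat C$, the distribution of $\mathbf 1-\mathbf V$ for $\mathbf V\sim C$, is denoted by $(\kU,\lU)$.
Koike et al.\ (2024) call copulas $C_1$ and $C_2$ \emph{tail equivalent} if their pairs $(\kappa_1,\lambda_1)$ and $(\kappa_2,\lambda_2)$ agree, and call $C$ \emph{tail symmetric} if $C$ and $\hat C$ are tail equivalent.
At a threshold $u\in(0,1)$, their measure is
\[
\xi_{C_1,C_2,w}(u)=(1-w)\,h_1\!\left(\frac{\alpha_{C_1,C_2}(u)}{\log(1/u)}\right)+w\,h_2(\alpha_{C_1,C_2}(u)),
\qquad
\alpha_{C_1,C_2}(u)=\log\frac{C_2(u,\dots,u)}{C_1(u,\dots,u)}.
\]
Here $w\in[0,1]$, and each $h_l$ is an odd nondecreasing function with limits $\pm1$, strictly increasing and differentiable where $|h_l|<1$.
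By their Theorem~1, the limit as $u\downarrow0$ is
\begin{equation}\label{eq:xi}
\xi_{C_1,C_2,w}=
\begin{cases}
w\,h_2(\log(\lambda_2/\lambda_1)),&\text{if }\kappa_1=\kappa_2,\\
(1-w)\,h_1(\kappa_1-\kappa_2)+w\operatorname{sign}(\kappa_1-\kappa_2),&\text{if }\kappa_1\ne\kappa_2.
\end{cases}
\end{equation}
They estimate it from the maxima of the observed vectors, at thresholds tending to zero, and obtain rates slower than $1/\sqrt n$.

We examine these results for \emph{extreme-value copulas}, which satisfy $C(u_1^s,\dots,u_d^s)=C(u_1,\dots,u_d)^s$ for all $s>0$.
Their lower tails are simple: $C(u,\dots,u)=u^{\theta}$, where the extremal coefficient $\theta$ is commonly read as an effective number of independent components.
In contrast, $\hat C(u,\dots,u)$ is an alternating sum of $2^d$ terms.
Our first result is that
\[
\hat C(u,\dots,u)=\E[u^K]
\]
for a positive integer-valued random variable $K$.
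Thus the upper tail also has an effective number of independent components, but this number is random.
Its smallest value is $\kU$, and the probability of that value is $\lU$.

We use this description to obtain three further results.
Firstly, the tail asymmetry of an extreme-value copula is bounded from below in terms of any one pairwise tail dependence coefficient, and the bound is attained for $d\ge3$.
Secondly, consider two survival extreme-value copulas with tail orders at most $k$ and tail order parameters at least $\lambda_0\in(0,1/2]$, observed with known margins.
Take $w>0$ and any of the functions $h_l$ suggested by Koike et al.\ (2024).
If $d\ge\log n$, the optimal rate for estimating \eqref{eq:xi} and for testing tail equivalence from the maxima is exactly $(\log n)^k/\sqrt n$.
Thirdly, the logarithm is caused by the reduction to maxima: with the full vectors, the optimal rate is $1/\sqrt n$, uniformly in $d$.

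To our knowledge, the representation and the two lower bounds just described are new.
The lower tail order of extreme-value copulas is given by Hua and Joe (2011), and Corradini and Strokorb (2024) compare the upper orthant probabilities of different max-stable laws.
Covering numbers, which appear below as tail orders, occur as tail exponents of linear models in Das et al.\ (2022).
Our bound on tail asymmetry refines a counting argument of Gy\'arf\'as (1977).
Siburg (2026) extends the comparison of bivariate tails beyond the diagonal, without considering estimation.
On the statistical side, Hall and Welsh (1984) show that a bound on the second-order term alone permits only polynomial rates slower than $1/\sqrt n$.
Foug\`eres et al.\ (2015) combine thresholds to reduce bias, and B\"ucher et al.\ (2026) study threshold-based estimators in high dimensions.

Section~2 presents the representation and its consequences for the measure.
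Section~3 gives the optimal rates, Section~4 contains examples, and Section~5 concludes.
The proofs of the theorems are in the Appendix.

\section{The measure of tail equivalence for extreme-value copulas}

Let $C$ be an extreme-value copula, $\mathbf V\sim C$ and $[d]=\{1,\dots,d\}$.
We use the following known fact (Schlather and Tawn, 2002; see Corradini and Strokorb, 2024, Section~2.2.3).
There are unique weights $\tau_B\ge0$, indexed by the nonempty sets $B\subseteq[d]$, such that $\sum_{B\ni j}\tau_B=1$ for every $j$ and
\begin{equation}\label{eq:theta}
\Prob(V_j\le v\text{ for all }j\in R)=v^{\theta(R)},\qquad
\theta(R)=\sum_{B:\,B\cap R\ne\emptyset}\tau_B,\qquad R\subseteq[d].
\end{equation}
Conversely, every such family of weights arises from a Marshall--Olkin copula: take $-\log V_j=\min_{B\ni j}Z_B$, where the $Z_B$ are independent exponential variables with rates $\tau_B$.
In particular, $\kL=\theta([d])$ and $\lL=1$.
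The upper tail dependence coefficient of $(V_i,V_j)$ is $\chi_{ij}=\sum_{B\supseteq\{i,j\}}\tau_B$.

\begin{Definition}
A \emph{cover} is a family of sets of positive weight whose union is $[d]$.
A \emph{minimum cover} is a cover with the fewest members.
We call $C$ a \emph{product of comonotone copulas} if $[d]$ splits into blocks such that the components of $\mathbf V$ in one block are equal almost surely and the blocks are independent.
\end{Definition}

\begin{Theorem}\label{thm:pgf}
For every extreme-value copula $C$, there are numbers $p_r\ge0$ with $\sum_{r\ge1}p_r=1$ such that
\begin{equation}\label{eq:pgf}
\hat C(u,\dots,u)=\sum_{r=1}^\infty p_r u^r,\qquad u\in[0,1].
\end{equation}
The upper tail order $\kU=\min\{r:p_r>0\}$ is the size of a minimum cover, and
\begin{equation}\label{eq:cover}
\lU=p_{\kU}=\sum_{\mathcal B\text{ minimum cover}}\ \prod_{B\in\mathcal B}\tau_B.
\end{equation}
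In particular, $0\le\hat C(u,\dots,u)/u^{\kU}-\lU\le(1-\lU)u$ for all $u\in(0,1]$, whatever the dimension.
\end{Theorem}

\begin{Theorem}\label{thm:measure}
Every $d$-dimensional extreme-value copula $C$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item (Lower bound) For all $i\ne j$ and $w\in[0,1]$,
\begin{equation}\label{eq:asym}
\lU\le1-\chi_{ij}(1-\chi_{ij}),\qquad
|\xi_{C,\hat C,w}|\ge w\,h_2\!\left(\log\frac1{1-\chi_{ij}(1-\chi_{ij})}\right).
\end{equation}
For every $d\ge3$ and every value of $\chi_{ij}\in[0,1]$, some extreme-value copula attains both bounds.
\item (Tail symmetry) $C$ is tail symmetric if and only if it is a product of comonotone copulas.
\item (Range) For $w\in(0,1)$, the measure $\xi_{C,\hat C,w}$ does not belong to $(0,w]$.
\item (Monotonicity) As $u$ decreases to $0$, the ratio $\alpha_{C,\hat C}(u)/\log(1/u)$ is nondecreasing, with limit $\kL-\kU$.
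Hence, if $\xi_{C,\hat C,w}(u)>0$ for one threshold $u\in(0,1)$, then $\kU<\kL$.
\end{enumerate}
\end{Theorem}

For general copulas, a finite threshold says nothing about the limit.
By (d), within the extreme-value class, a rejection by the right-tailed fixed-threshold test of Koike et al.\ (2024, Section~3.1) is evidence of different tail orders, however large the threshold.

\begin{Remark}
Positive dependence does not suffice for \eqref{eq:pgf}.
The FGM copula with parameter $\delta\in(0,1]$ equals its survival copula and has diagonal $(1+\delta)u^2-2\delta u^3+\delta u^4$.
\end{Remark}

\begin{Remark}
The proof of Theorem~\ref{thm:pgf} only needs $0<\sum_{B\ni j}\tau_B\le1$.
It therefore applies to a monotone Boolean formula in conjunctive normal form whose clauses have between $1$ and $b$ variables: let each variable add weight $1/b$ to the set of clauses containing it.
If the variables are true independently with probability $p$, then the probability $\mu(p)$ that the formula holds is a probability generating function of $u=1-(1-p)^b$.
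Convexity of $\log\mu$ in $\log u$ gives
\[
\mu'(p)\le\frac{b(1-p)^{b-1}}{u\log(1/u)}\,\mu(p)\log\frac1{\mu(p)},\qquad p\in(0,1),
\]
with equality for disjoint clauses of size $b$.
Scheder and Tan (2013) treat this extremal problem at $p=1/2$ by another method.
\end{Remark}

\section{Statistical inference}

We now compare the upper tails of two extreme-value copulas.
Fix an integer $k\ge1$ and a number $\lambda_0\in(0,1/2]$, write $\xi=\xi_{C_1,C_2,w}$, and assume the following.
\begin{enumerate}[label=(A.\arabic*)]
\item The pairs $(\mathbf U_i^{(1)},\mathbf U_i^{(2)})$, $i=1,\dots,n$, are independent and identically distributed, with $\mathbf U_i^{(l)}\sim C_l$.
The two vectors in a pair may be dependent.
\item Each $C_l$ is the survival copula of a $d$-dimensional extreme-value copula, with $\kappa_l\le k$ and $\lambda_l\ge\lambda_0$.
\item We have $w\in(0,1]$, the function $h_2$ is Lipschitz, and $h_2'(0)>0$.
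\end{enumerate}
Assumption (A.1) is the sampling scheme of Koike et al.\ (2024); in particular, the margins are known.
All their examples of $h_2$ satisfy (A.3).

\begin{Definition}\label{def:rate}
We call $r_n$ the \emph{optimal rate} for a class of procedures and a range of dimensions if there are $c,c',n_0>0$, depending only on $k,\lambda_0,w,h_1,h_2$, such that the following hold for all $n\ge n_0$ and all $d$ in this range.
\begin{enumerate}[label=(\roman*)]
\item (Estimation) $c\,r_n\le\inf_{\hat\xi}\sup\{\E(\hat\xi-\xi)^2\}^{1/2}\le c'r_n$, where $\hat\xi$ runs over the estimators in the class and the supremum is over the distributions satisfying (A.1) and (A.2).
\item (Testing) Let $\epsilon\in(0,1]$, and test $\mathrm H_0:\xi=0$ against $\mathrm H_1:|\xi|\ge\Delta$ under (A.1) and (A.2).
If $\Delta\le c\,\epsilon\,r_n$, the maximal error probabilities of the two kinds sum to at least $1-\epsilon$ for every test in the class.
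If $\Delta\ge c'r_n/\sqrt\epsilon$, they sum to at most $\epsilon$ for some test in the class.
\end{enumerate}
\end{Definition}

Our lower bounds use independent samples from $C_1$ and $C_2$, so they remain valid if such independence is assumed.

\subsection{Statistical inference from the maxima}

Let $M_i^{(l)}=\max_jU_{ij}^{(l)}$.
It corresponds to the least extreme component of the observation, and its distribution function is $F_l(u)=C_l(u,\dots,u)$.
We say that a procedure is \emph{based on the maxima} if it depends on the data only through $(M_i^{(1)},M_i^{(2)})_{i\le n}$.
This covers the empirical version of $\alpha_{C_1,C_2}$ in Koike et al.\ (2024), tail index estimators computed from the $M_i^{(l)}$, and any choice or combination of thresholds made from these variables.
The following construction limits all such procedures.

\begin{Theorem}\label{thm:lower}
For every $k\ge1$ there are $c,n_0>0$ with the following property.
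For all $n\ge n_0$, $d\ge\log n$ and $\epsilon\in(0,1]$, there are two $d$-dimensional survival Marshall--Olkin copulas $C^-$ and $C^+$ of tail order $k$, with tail order parameters
\[
\lambda^-=\frac12\qquad\text{and}\qquad\lambda^+\ge\frac12+c\,\epsilon\,\frac{(\log n)^k}{\sqrt n},
\]
such that the laws of $n$ independent maxima under $C^-$ and $C^+$ are within total variation distance $\epsilon$.
\end{Theorem}

To attain this bound, we extrapolate from several thresholds to $u=0$.
We treat one sample at a time and drop the index $l$.

\begin{Definition}
Let $\hat F$ be the empirical distribution function of $M_1,\dots,M_n$.
For integers $m,r\ge1$, define
\[
\hat p_r=\sum_{i=1}^m\omega_i\,\frac{\hat F(v_i)}{v_i^{\,r}},\qquad v_i=\frac12\sin^2\frac{\pi i}{2m},
\]
where $\omega_i=2(-1)^{i-1}$ for $i<m$ and $\omega_m=(-1)^{m-1}$.
\end{Definition}

Let $\hat\kappa$ be the smallest $r\le k$ with $\hat p_r\ge\lambda_0/2$, and put $\hat\lambda=\hat p_{\hat\kappa}$.
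If there is no such $r$, put $(\hat\kappa,\hat\lambda)=(k,\lambda_0)$.
Substituting these estimates for both samples into \eqref{eq:xi} gives the \emph{plug-in estimator} $\hat\xi$.

\begin{Theorem}\label{thm:maxima}
For an independent sample from any survival extreme-value copula of tail order $\kappa$,
\begin{equation}\label{eq:mse}
\E(\hat p_r-p_r)^2\le\frac{8(2m^2)^r}{n}+4^{1-m},\qquad1\le r\le\kappa.
\end{equation}
Under (A.1)--(A.3), the optimal rate for procedures based on the maxima, in dimensions $d\ge\log n$, is $(\log n)^k/\sqrt n$.
The plug-in estimator with $m=\lceil\log_2n\rceil$ achieves this rate in every dimension.
\end{Theorem}

\begin{Remark}
A single threshold is polynomially worse.
Even if $\kappa$ is known, the estimator $\hat F(v)/v^\kappa$ of $\lambda$ has bias at least $p_{\kappa+1}v$ and variance $F(v)\{1-F(v)\}/(nv^{2\kappa})$.
If $p_{\kappa+1}>0$, its root mean squared error is therefore at least of order $n^{-1/(\kappa+2)}$ for every deterministic $v=v_n$.
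\end{Remark}

\subsection{Statistical inference from the full sample}

The full vectors allow one more operation.
By max-stability, different observations can be combined componentwise to produce new observations from the same copula.
This removes the logarithm.

\begin{Theorem}\label{thm:full}
For every $r\ge1$ there is a constant $A_r$ such that, for all $n$ and $d$, some estimator $\tilde p_r$ satisfies
\[
\E(\tilde p_r-p_r)^2\le A_r/n
\]
for an independent sample of size $n$ from any $d$-dimensional survival extreme-value copula.
Under (A.1)--(A.3), the optimal rate for unrestricted procedures, in all dimensions $d\ge2$, is $1/\sqrt n$.
\end{Theorem}

For large $n$, the estimator is a U-statistic of degree $O(\log n)$, constructed in Appendix~\ref{app:full}.

\section{Examples}\label{sec:examples}

\subsection{The smallest tail asymmetry}\label{sec:sharp}

Let $d=3$ and $\chi\in[0,1]$, and take
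\[
\tau_{\{1,3\}}=\tau_{\{2\}}=\chi,\qquad\tau_{\{2,3\}}=\tau_{\{1\}}=1-\chi,
\]
with all other weights zero.
Then $\chi_{13}=\chi$ and $\kL=2$.
No single set of positive weight covers $[3]$, and \eqref{eq:cover} gives $\kU=2$ and
\[
\lU=\chi^2+\chi(1-\chi)+(1-\chi)^2=1-\chi(1-\chi).
\]
Both bounds in \eqref{eq:asym} are therefore attained.
Appending an independent component increases both tail orders by one and leaves $\lU$ unchanged, so the bounds are attained for every $d\ge3$.

\subsection{A lower tail much stronger than the upper tail}

The upper tail of a bivariate extreme-value copula is at least as strong as its lower tail.
This fails from dimension three on, as a standard set cover example shows (Vazirani, 2001, Chapter~13).
For $q\ge2$, index the $d=2^q-1$ components by the nonzero vectors $j\in\mathbb F_2^q$.
For each nonzero $x\in\mathbb F_2^q$, give weight $2^{1-q}$ to $B_x=\{j:\langle x,j\rangle=1\}$.
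Each $j$ lies in $2^{q-1}$ of these sets, and a family of them is a cover exactly when the corresponding vectors $x$ span $\mathbb F_2^q$.
Hence
\[
\kL=2-2^{1-q}<2,\qquad\kU=q=\log_2(d+1).
\]
By Theorem~\ref{thm:measure}(d), $\xi_{C,\hat C,w}(u)$ is negative at every threshold.
For $d=3$, the two diagonals are $u^{3/2}$ and
\[
1-3(1-u)+2(1-u)^{3/2}=\tfrac34u^2+\tfrac18u^3+\tfrac3{64}u^4+\cdots.
\]
The logarithmic growth of $\kU/\kL$ is the fastest possible.
Indeed, the weights form a fractional cover of total weight $\kL$, so the bound of Lov\'asz (1975) on the ratio of integral to fractional covers gives $\kU\le(1+\log d)\kL$.

\section{Concluding remarks}

For an extreme-value copula, the diagonal tail expansion in the upper tail is the first term of a convergent series with nonnegative coefficients.
This structure replaces a second-order assumption, holds uniformly in the dimension, and leads to matching bounds for inference on tail equivalence.

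Our statistical results assume known margins and exact max-stability.
The upper bounds are not proved for pseudo-observations, or for copulas that merely lie in a domain of attraction.
We have also not determined the optimal rate from the maxima when $d$ grows more slowly than $\log n$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item B\"ucher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.
\item Corradini, M. and Strokorb, K. (2024). Stochastic ordering in multivariate extremes. \emph{Extremes} 27; arXiv:2209.02039.
\item Das, B., Fasen-Hartmann, V. and Kl\"uppelberg, C. (2022). Tail probabilities of random linear functions of regularly varying random vectors. \emph{Extremes} 25.
\item Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{Annals of Statistics} 43, 903--934.
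\item Gy\'arf\'as, A. (1977). Partition covers and blocking sets in hypergraphs (in Hungarian). \emph{MTA SZTAKI Tanulm\'anyok} 71.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics} 12, 1079--1084.
\item Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of multivariate copulas. \emph{Journal of Multivariate Analysis} 102, 1454--1471.
\item Ibragimov, I. (2001). Estimation of analytic functions. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series 36.
\item Koike, T., Kato, S. and Yoshiba, T. (2024). Measuring and testing tail equivalence. arXiv:2407.14349.
\item Lov\'asz, L. (1975). On the ratio of optimal integral and fractional covers. \emph{Discrete Mathematics} 13, 383--390.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of COLT 2017}.
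\item Scheder, D. and Tan, L.-Y. (2013). On the average sensitivity and density of $k$-CNF formulas. \emph{Proceedings of APPROX--RANDOM 2013}.
\item Schlather, M. and Tawn, J. (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. \emph{Extremes} 5, 87--102.
\item Siburg, K. F. (2026). Comparing and measuring intermediate tail dependence. arXiv:2610.35325.
\item Takahashi, R. (1988). Characterizations of a multivariate extreme value distribution. \emph{Advances in Applied Probability} 20, 235--236.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vazirani, V. V. (2001). \emph{Approximation Algorithms}. Springer.
\end{list}

\appendix
\section{Proofs and technical details}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $m$, $d$, $\epsilon$ or the copula.
For a vector or a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its entries or coefficients.

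\subsection{Proof of Theorem~\ref{thm:pgf}}

Call nonnegative weights $\tau$ \emph{admissible} if $\theta(\{j\})\le1$ for every $j$, where $\theta$ is defined from $\tau$ as in \eqref{eq:theta}.
For $S\subseteq[d]$, put
\begin{equation}\label{eq:G}
G_S^\tau(u)=\sum_{R\subseteq S}(-1)^{|R|}(1-u)^{\theta(R)}.
\end{equation}
This function is analytic for $|u|<1$.
Write $f\succeq0$ if all Taylor coefficients of $f$ at $0$ are nonnegative.

\begin{Lemma}\label{lem:pos}
For all admissible $\tau$ and all $S\subseteq[d]$, we have $G_S^\tau\succeq0$.
\end{Lemma}

\begin{proof}
We use two identities.
Let $\tau^j$ be obtained from $\tau$ by setting the weights of all sets containing $j$ to zero.
These weights are admissible, and their function $\theta^j$ satisfies $\theta(R\cup\{j\})=\theta(\{j\})+\theta^j(R)$.
Hence, for $j\notin T$,
\begin{equation}\label{eq:delete}
G_T^\tau(u)-G_{T\cup\{j\}}^\tau(u)=(1-u)^{\theta(\{j\})}\,G_T^{\tau^j}(u).
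\end{equation}
Next, differentiating \eqref{eq:G} and inserting the definition of $\theta(R)$ gives
\begin{equation}\label{eq:diff}
(1-u)\,(G_S^\tau)'(u)
=-\sum_B\tau_B\sum_{\substack{R\subseteq S\\R\cap B\ne\emptyset}}(-1)^{|R|}(1-u)^{\theta(R)}
=\sum_B\tau_B\{G_{S\setminus B}^\tau(u)-G_S^\tau(u)\}.
\end{equation}

We argue by induction on $|S|$, for all admissible weights at once.
We have $G_\emptyset^\tau=1$.
Let $S\ne\emptyset$, and add the elements of $S\cap B$ to $S\setminus B$ one at a time.
By \eqref{eq:delete}, the function $(G_{S\setminus B}^\tau-G_S^\tau)/(1-u)$ is a sum of terms
\[
(1-u)^{\theta(\{j\})-1}\,G_T^{\tau^j}(u),\qquad|T|<|S|.
\]
The first factor is $\succeq0$ because its exponent is nonpositive, and the second is $\succeq0$ by induction.
Thus $(G_S^\tau)'\succeq0$ by \eqref{eq:diff}.
Since $G_S^\tau(0)=0$, the lemma follows.
\end{proof}

Now let $\tau$ be the weights of $C$, and write $G_S=G_S^\tau$.
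Inclusion--exclusion and \eqref{eq:theta} give $G_S(u)=\Prob(1-V_j\le u\text{ for all }j\in S)$.
This tends to $1$ as $u\uparrow1$, so the coefficients of $G_S$ sum to one.
The case $S=[d]$ is \eqref{eq:pgf}.

Form a random family by including each set $B$ independently with probability $1-(1-u)^{\tau_B}=\tau_Bu+O(u^2)$.
Its union misses $R$ with probability $(1-u)^{\theta(R)}$.
By inclusion--exclusion, it is a cover with probability $G_{[d]}(u)$.
It equals a given cover $\mathcal B$ with probability $u^{|\mathcal B|}\{\prod_{B\in\mathcal B}\tau_B+O(u)\}$.
Summing over the finitely many covers identifies $\kU$ and proves \eqref{eq:cover}.
The last assertion follows from $u^r\le u^{\kU+1}$ for $r>\kU$.
\qed

\subsection{Proof of Theorem~\ref{thm:measure}}

(a) Write $\chi=\chi_{ij}$ and $\kappa=\kU$.
If $\kappa=1$, then $\lU=\tau_{[d]}\le\chi\le1-\chi(1-\chi)$.
Let $\kappa\ge2$.
We use a weighted form of the branching argument of Gy\'arf\'as (1977), which by itself gives $\lU\le1$, and identify a set of branches that can be discarded.

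Order $[d]$ so that $i$ comes first and $j$ second, and draw sets $B_1,\dots,B_\kappa$ as follows.
At step $s$, let $j_s$ be the first index outside $B_1\cup\dots\cup B_{s-1}$.
It exists because no cover has fewer than $\kappa$ members.
Choose $B_s$ among the sets containing $j_s$, with probabilities given by their weights.
Every possible sequence then has probability $\prod_s\tau_{B_s}$.
If $j\notin B_1$, then $j_2=j$, so the event $\mathcal A=\{j\notin B_1,\ i\in B_2\}$ has probability $(1-\chi)\chi$.

Given a minimum cover, construct a possible sequence by taking, at each step, a member of the cover that contains $j_s$.
The chosen members are distinct, so they exhaust the cover.
If some member contains both $i$ and $j$, take it first; the sequence is then outside $\mathcal A$.
If no member contains both, then $B_2$ contains $j$ but not $i$, and the sequence is again outside $\mathcal A$.
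Different covers give different sequences.
By \eqref{eq:cover}, $\lU\le1-\Prob(\mathcal A)=1-\chi(1-\chi)$.

By \eqref{eq:xi}, we have $|\xi_{C,\hat C,w}|\ge w$ if $\kL\ne\kU$, and $\xi_{C,\hat C,w}=w\,h_2(\log\lU)$ otherwise.
This proves the second bound.
Sharpness is shown in Section~\ref{sec:sharp}.

(b) Tail symmetry implies $\lU=\lL=1$, so every $\chi_{ij}$ is $0$ or $1$ by (a).
If $\chi_{ij}=1$, then $\Prob(V_i\le v,V_j\le v)=v$ for all $v$, and hence $V_i=V_j$ almost surely.
Let $R$ contain one index from each class of almost surely equal components.
No set of positive weight contains two elements of $R$, so $\theta(R)=|R|$.
For a max-stable vector, this equality is equivalent to independence of $(V_j)_{j\in R}$ (Takahashi, 1988).
Conversely, a product of comonotone copulas equals its survival copula.

(c) If $\kL\ne\kU$, then $|\xi_{C,\hat C,w}|>w$.
Otherwise $\xi_{C,\hat C,w}=w\,h_2(\log\lU)\le0$.

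(d) Let $\Prob(K=r)=p_r$ and $s=\log(1/u)$.
Then
\[
\frac{\alpha_{C,\hat C}(u)}{\log(1/u)}=\kL+\log\big(\E[e^{-sK}]\big)^{1/s}.
\]
By Lyapunov's inequality, the right-hand side is nondecreasing in $s$, and its limit is $\kL-\kU$.
Finally, $\xi_{C,\hat C,w}(u)$ has the sign of $\alpha_{C,\hat C}(u)$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Polynomial perturbations of degree proportional to $\log n$ are a familiar source of lower bounds for analytic functions (Ibragimov, 2001).
The task here is to realize such a perturbation by extreme-value copulas.

\medskip\noindent\emph{Step 1: a family of copulas.}
Let $m\ge2$, and let $a=(a_2,\dots,a_m)$ have nonnegative entries with $\|a\|_1\le1$.
Give weight $a_r/2$ to $[r]$ for $2\le r\le m$, an additional weight $1/2$ to $[m]$, and weight $(1-\sum_{r\ge\max(j,2)}a_r)/2$ to each singleton $\{j\}\subseteq[m]$.
These weights define a Marshall--Olkin copula with
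\[
\theta(R)=\frac{1+|R|-\eta_a(R)}2\quad(R\ne\emptyset),\qquad
\eta_a(R)=\sum_{r=2}^ma_r\,(|R\cap[r]|-1)_+.
\]
Since $\theta(R)\ge1$, we have $|R|-\eta_a(R)\in[1,m]$ for $R\ne\emptyset$.
Append $k-1$ independent components, and let $C_a$ be the resulting survival copula.
It has tail order $k$ and tail order parameter $(1+a_m)/2$.

Transform the maximum by $x=1-\sqrt{1-u}$.
By \eqref{eq:G}, its distribution function becomes
\[
\Psi_a(x)=(2x-x^2)^{k-1}\{x+(1-x)H_a(x)\},\qquad
H_a(x)=\sum_{R\subseteq[m]}(-1)^{|R|}(1-x)^{|R|-\eta_a(R)}.
\]
By Theorem~\ref{thm:pgf}, the density of the untransformed maximum is at least $u^{k-1}/2$.
Since $u=2x-x^2\ge x$, it follows that $\Psi_a'(x)\ge x^{k-1}(1-x)$.
For two vectors $a^+$ and $a^-$, put $D=H_{a^+}-H_{a^-}$.
Then $|\Psi_{a^+}'-\Psi_{a^-}'|\lesssim x^{k-1}\{|D|/x+(1-x)|D'|\}$.
The chi-square divergence between the two laws therefore satisfies
\begin{equation}\label{eq:chi}
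\int_0^1\frac{(\Psi_{a^+}'-\Psi_{a^-}')^2}{\Psi_{a^-}'}\,\mathrm dx\lesssim\|D\|_*^2,
\qquad
\|D\|_*^2:=\int_0^1x^{k-1}\left\{\frac{D(x)^2}{x^2(1-x)^2}+D'(x)^2\right\}\mathrm dx.
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Let $\delta=(\delta_2,\dots,\delta_m)$ be real with $\|\delta\|_1\le1$, and let $a^+$ and $a^-$ be its positive and negative parts.
Put $t(x)=-\log(1-x)$.
The first two derivatives of $(1-x)^\beta$ with respect to $\beta$ are $-t(1-x)^\beta$ and $t^2(1-x)^\beta$.
For $\beta\in[1,m]$,
\[
\frac{t^2(1-x)^\beta}{x(1-x)}\le\frac{t^2}x,\qquad
\left|\frac{\mathrm d}{\mathrm dx}\,t^2(1-x)^\beta\right|\le2t+mt^2.
\]
The functions $t^2/x$, $t$ and $t^2$ are square integrable on $(0,1)$, so $\|t^2(1-x)^\beta\|_*\lesssim m$.
Apply Taylor's formula about $\beta=|R|$ to each term of $H_{a^+}$ and $H_{a^-}$, using $0\le\eta_{a^\pm}(R)\le m\|\delta\|_1$.
This gives
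\begin{equation}\label{eq:lin}
\Big\|D-t\sum_{r=2}^m\delta_rP_r\Big\|_*\lesssim2^mm^3\|\delta\|_1^2,
\end{equation}
where, by the binomial theorem,
\[
P_r(x)=\sum_{R\subseteq[m]}(-1)^{|R|}(|R\cap[r]|-1)_+(1-x)^{|R|}=x^{m-r}-rx^{m-1}+(r-1)x^m.
\]
Each $P_r$ has a double zero at $1$.
If $P(x)=\sum_{i=0}^mc_ix^i$ also has a double zero at $1$, then
\begin{equation}\label{eq:basis}
P=\sum_{r=2}^mc_{m-r}P_r.
\end{equation}
Indeed, the difference of the two sides is $x^{m-1}$ times a polynomial of degree at most one, and it has a double zero at $1$.

\medskip\noindent\emph{Step 3: a polynomial concentrated at zero.}
Let $T_N$ be the Chebyshev polynomial of degree $N$, and let
\[
f(x)=\frac{1-T_N(1-2x)}{2N^2x}=\frac{\sin^2N\phi}{N^2\sin^2\phi},\qquad x=\sin^2\phi.
\]
This polynomial has degree $N-1$ and satisfies $f(0)=1$ and $0\le f(x)\le\min\{1,(N^2x)^{-1}\}$ on $(0,1]$.
Since $|T_N'|\le N^2$ on $[-1,1]$, we have $|(xf)'|\le1$ and hence $|xf'|\le2$.
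Put
\[
P(x)=(1-x)^2f(x)^{k+1},\qquad m=\deg P=(k+1)(N-1)+2.
\]
From $t\le x/(1-x)$ we obtain
\[
\frac{tP}{x(1-x)}\le f^k,\qquad|(tP)'|\le\frac{P+x|P'|}{1-x}\lesssim f^k.
\]
Consequently,
\begin{equation}\label{eq:peak}
\|tP\|_*^2\lesssim\int_0^\infty x^{k-1}\min\{1,(N^2x)^{-2k}\}\,\mathrm dx\lesssim N^{-2k}.
\end{equation}
The zeros of $T_N(1-2x)$ are positive, so its coefficients alternate in sign, and their absolute values sum to $T_N(3)\le6^N$.
Thus $\|P\|_1\le4\cdot6^{N(k+1)}\lesssim6^m$.

\medskip\noindent\emph{Step 4: choice of the parameters.}
Let $N$ be the largest integer for which $m\le(\log n)/10$.
With $c_i$ denoting the coefficients of $P$, put
\[
\gamma=c_*\,\epsilon\,N^k/\sqrt n,\qquad\delta_r=\gamma\,c_{m-r},
\]
where $c_*\in(0,1]$ is a small constant.
Then $\|\delta\|_1\lesssim6^m\gamma$, so $\|\delta\|_1\le1$ for large $n$.
Since $72^m\le n^{0.43}$, relations \eqref{eq:lin}, \eqref{eq:basis} and \eqref{eq:peak} give
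\[
\|D\|_*\lesssim\gamma N^{-k}+72^mm^3\gamma^2\lesssim c_*\,\epsilon/\sqrt n.
\]
The Kullback--Leibler divergence is at most the chi-square divergence and is additive over independent observations.
By \eqref{eq:chi} and Pinsker's inequality, the total variation distance between the two samples of maxima is $\lesssim c_*\epsilon$.
It is at most $\epsilon$ if $c_*$ is small enough, depending only on $k$.

Since $\delta_m=\gamma P(0)=\gamma$, the tail order parameters of $C_{a^-}$ and $C_{a^+}$ are $1/2$ and $(1+\gamma)/2$.
For large $n$, we have $\log n\lesssim N$, and the dimension $m+k-1$ is at most $\log n$.
Repeating one component raises the dimension to $d$ without changing the maximum.
\qed

\subsection{Proof of Theorem~\ref{thm:maxima}}

We first prove \eqref{eq:mse}.
If $q$ is a polynomial of degree less than $m$, then $q(\frac12\sin^2(\phi/2))$ is a cosine polynomial of degree less than $m$.
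Its alternating sum over $\phi=\pi i/m$, $0\le i<2m$, is therefore zero.
Pairing $i$ with $2m-i$ yields
\begin{equation}\label{eq:extrap}
q(0)=\sum_{i=1}^m\omega_iq(v_i).
\end{equation}
Moreover, for any nonnegative monotone sequence $(b_i)$,
\begin{equation}\label{eq:alt}
\Big|\sum_{i=i_0}^m\omega_ib_i\Big|\le2\max_{i_0\le i\le m}b_i.
\end{equation}
This holds because the sum splits into two ordinary alternating sums, ending at $m-1$ and at $m$.

For $r\le\kappa$, Theorem~\ref{thm:pgf} gives $F(u)/u^r=\sum_{j\ge0}p_{r+j}u^j$.
By \eqref{eq:extrap} and \eqref{eq:alt},
\[
|\E\hat p_r-p_r|=\Big|\sum_{j\ge m}p_{r+j}\sum_{i=1}^m\omega_iv_i^j\Big|\le2^{1-m}.
\]
Next, $\hat p_r$ is the average of $n$ independent copies of $Z=\sum_i\omega_iv_i^{-r}\mathbf 1\{M\le v_i\}$, and $|Z|\le2\max(M,v_1)^{-r}$ by \eqref{eq:alt}.
Since $F(u)\le u^r$, the variable $M^r$ is stochastically at least as large as a standard uniform variable.
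Hence
\[
\E Z^2\le4\int_0^1\max(y,v_1^r)^{-2}\,\mathrm dy\le8v_1^{-r}\le8(2m^2)^r,
\]
where we used $\sin(\pi/2m)\ge1/m$.
This proves \eqref{eq:mse}.

The following lemma transfers bounds for the coefficients to the measure.

\begin{Lemma}\label{lem:transfer}
Assume (A.1)--(A.3).
\begin{enumerate}[label=(\roman*)]
\item Suppose that, in each sample, the estimators of $p_1,\dots,p_{\kappa_l}$ have mean squared error at most $e^2$.
Then the plug-in estimator satisfies $\E(\hat\xi-\xi)^2\lesssim e^2$.
The test of $\xi=0$ against $|\xi|\ge\Delta$ that rejects when $|\hat\xi|\ge\Delta/2$ has error probabilities $\lesssim e^2/\Delta^2$.
\item Let $C^-$ and $C^+$ be as in (A.2), with equal tail orders and with $\lambda^+-\lambda^-=\zeta>0$.
Suppose that the laws of the data retained from one sample under $C^-$ and $C^+$ are within total variation distance $\epsilon$.
Then there is $\Delta\gtrsim\zeta$ such that every test of $\xi=0$ against $|\xi|\ge\Delta$ has maximal error probabilities summing to at least $1-\epsilon$, and every estimator has maximal root mean squared error at least $\Delta(1-\epsilon)/2$.
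\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By Markov's inequality, outside an event of probability at most $8ke^2/\lambda_0^2$, all the estimation errors in question are smaller than $\lambda_0/2$ in absolute value.
In that case $\hat\kappa_l=\kappa_l$ and $|\log\hat\lambda_l-\log\lambda_l|\le2|\hat\lambda_l-\lambda_l|/\lambda_0$ for $l=1,2$.
The first claim follows because $h_2$ is Lipschitz and $|\hat\xi-\xi|\le2$ always.
The second is again Markov's inequality.

(ii) Take independent samples, and compare the pairs $(C^-,C^-)$ and $(C^-,C^+)$.
The joint laws of the retained data are within total variation distance $\epsilon$.
The values of $\xi$ are $0$ and $\Delta=w\,h_2(\log(\lambda^+/\lambda^-))\ge w\,h_2(\zeta)$, since $\lambda^+\le1$.
As $h_2$ is nondecreasing with $h_2'(0)>0$, we have $h_2(\zeta)\gtrsim\zeta$ for $\zeta\in(0,1]$.
The bound for tests follows from the definition of total variation.
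For an estimator, integrate $|\hat\xi|+|\hat\xi-\Delta|\ge\Delta$ against the minimum of the two densities, whose mass is at least $1-\epsilon$.
\end{proof}

With $m=\lceil\log_2n\rceil$, inequality \eqref{eq:mse} and part (i) give the upper bounds in Definition~\ref{def:rate} in every dimension.
Theorem~\ref{thm:lower} and part (ii) give the lower bounds for $d\ge\log n$; for estimation, take $\epsilon=1/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

The estimator is designed so that its linear part evaluates a generating function, or its derivatives, at a small negative argument.
Theorem~\ref{thm:pgf} bounds these values independently of $d$.
A similar use of negative arguments is known in population recovery (see Polyanskiy et al., 2017).
Since $p_r\in[0,1]$, it suffices to consider large $n$.

\medskip\noindent\emph{Step 1: intersecting observations.}
For $s\ge0$, let $S_i(s)=\{j:U_{ij}>1-e^{-s}\}$.
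By \eqref{eq:theta}, $\Prob(R\subseteq S_i(s))=e^{-s\theta(R)}$.
Inclusion--exclusion gives, for every fixed $S\subseteq[d]$,
\begin{equation}\label{eq:inter}
\Prob\big(S\cap S_1(s_1)\cap\dots\cap S_q(s_q)=\emptyset\big)=g_S(s_1+\dots+s_q),
\quad g_S(z):=\sum_{R\subseteq S}(-1)^{|R|}e^{-z\theta(R)}.
\end{equation}
For complex $z$ with $|z|<\log2$, we have $|1-e^{-z}|<1$ and $g_S(z)=G_S(1-e^{-z})$.
The coefficients of $G_S$ are nonnegative and sum to one, so
\begin{equation}\label{eq:bounded}
|g_S(z)|\le1\qquad\text{for all }|z|\le2/3\text{ and }S\subseteq[d].
\end{equation}
By the chain rule, $p_r$ is a fixed linear combination of the first $r$ derivatives of $g_{[d]}$ at $0$.
It is therefore enough to estimate $g_{[d]}^{(r)}(0)$ for each fixed $r\ge1$.

\medskip\noindent\emph{Step 2: a polynomial in two variables.}
Put $b=1/100$, $\rho=6b$, $m=\lceil(\log n)/5\rceil$ and $t=b/m$.
Let $\varphi$ and $\psi$ be the Taylor polynomials at $x=1$, of orders $m$ and $m-1$ respectively, of
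\[
\left(\frac{\log x}t\right)^r\qquad\text{and}\qquad\frac rb\left(\frac{\log x}t\right)^{r-1}x^{-m}.
\]
Define
\[
\Phi(x,y)=\varphi(x)+\psi(x)(y-x^m),\qquad
\varrho(x)=\frac{\partial\Phi}{\partial x}(x,x^m)=\varphi'(x)-mx^{m-1}\psi(x).
\]
Since $m/b=1/t$, the terms of order less than $m$ in the expansion of $\varrho$ at $1$ cancel.
Thus $\varrho(x)=\sum_{j=m}^{2m-2}\varrho_j(x-1)^j$.
By Cauchy's estimate on the circle $|x-1|=1/2$, the absolute coefficients of $\varphi$ and $\psi$ in powers of $x-1$ have sums $\lesssim m^r4^m$.
Consequently,
\begin{equation}\label{eq:coef}
\|\Phi\|_1\lesssim m^r8^m,\qquad\sum_j|\varrho_j|\lesssim m^{r+1}8^m.
\end{equation}

Let $\sigma$ be the shift operator, $(\sigma g)(z)=g(z+t)$.
We claim that, uniformly over $g=g_S$,
\begin{equation}\label{eq:three}
|\varphi(\sigma)g(0)-g^{(r)}(0)|\lesssim\rho^m,\qquad
|\psi(\sigma)g(0)|\lesssim1,\qquad
|\varrho(\sigma)g(0)|\lesssim1.
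\end{equation}
For $J\le m$, let $\pi_J(z)=\sum_{j\le J}\binom{z/t}j(\sigma-1)^jg(0)$ be the polynomial interpolating $g$ at $0,t,\dots,Jt$.
Differentiating the expansion $x^{z/t}=\sum_j\binom{z/t}j(x-1)^j$ with respect to $z$ shows that
\[
\varphi(\sigma)g(0)=\pi_m^{(r)}(0),\qquad\psi(\sigma)g(0)=\frac rb\,\pi_{m-1}^{(r-1)}(-b).
\]
Hermite's contour formula for the interpolation error and \eqref{eq:bounded} give, for $|z|\le2b$,
\[
|g(z)-\pi_J(z)|\le\frac{2/3}{2/3-2b}\left(\frac{3b}{2/3-b}\right)^{J+1}\le\rho^{J+1}.
\]
Cauchy's estimates on the discs of radius $b$ about $0$ and $-b$ now yield the first two bounds in \eqref{eq:three}.
For $1\le j\le2m$, Cauchy's estimate on discs of radius $1/3$ gives
\[
|(\sigma-1)^jg(0)|\le t^j\max_{[0,2b]}|g^{(j)}|\le t^jj!\,3^j\le(3jt)^j\le\rho^j.
\]
Hence $|\varrho(\sigma)g(0)|\lesssim m^{r+1}(8\rho)^m\lesssim1$ by \eqref{eq:coef}, because $8\rho<1$.

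\medskip\noindent\emph{Step 3: the estimator.}
For $q\ge0$, let $W_{q,0}$ and $W_{q,1}$ be the averages, over all tuples of distinct indices, of
\[
\mathbf 1\{S_{i_1}(t)\cap\dots\cap S_{i_q}(t)=\emptyset\}
\quad\text{and}\quad
\mathbf 1\{S_{i_1}(t)\cap\dots\cap S_{i_q}(t)\cap S_{i_{q+1}}(b)=\emptyset\},
\]
respectively, with $W_{0,0}=0$.
Let $W$ be obtained from $\Phi$ by replacing each monomial $x^qy^\nu$ by $W_{q,\nu}$.
Then $W$ is a U-statistic of degree $2m$ whose symmetric kernel is bounded by $\|\Phi\|_1$.
By \eqref{eq:inter},
\[
\E W=\Phi(\sigma,\sigma^m)g_{[d]}(0)=\varphi(\sigma)g_{[d]}(0).
\]
By \eqref{eq:three}, the bias of $W$ as an estimator of $g_{[d]}^{(r)}(0)$ is $\lesssim\rho^m\le n^{-1/2}$.

The index $1$ occupies any given position in a fraction $1/n$ of the tuples.
Applying \eqref{eq:inter} conditionally on $\mathbf U_1$, with $S=S_1(t)$ or $S=S_1(b)$, we find
\[
\E[W\mid\mathbf U_1]=\text{constant}+\frac1n\big\{\varrho(\sigma)g_{S_1(t)}(0)+\psi(\sigma)g_{S_1(b)}(0)\big\}.
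\]
By \eqref{eq:three}, the linear term in the Hoeffding decomposition of $W$ has variance $\lesssim1/n$.
Let $s_j^2$ be the variance of the $j$th canonical component of the kernel.
The kernel then has variance $\sum_{j\ge1}\binom{2m}js_j^2$, and $W$ has variance $\sum_{j\ge1}\binom{2m}j^2\binom nj^{-1}s_j^2$ (van der Vaart, 1998, Sections~11.4 and~12.3).
Since $\binom{2m}j/\binom nj\le(2m/n)^j$, the terms with $j\ge2$ contribute at most
\[
(2m/n)^2\|\Phi\|_1^2\lesssim m^{2r+2}\,64^m/n^2\lesssim1/n,
\]
where we used $64^m\lesssim n^{0.84}$.
This proves the first assertion of the theorem.
Lemma~\ref{lem:transfer}(i), applied to the estimators $\tilde p_r$, gives the upper bounds in Definition~\ref{def:rate}.

\medskip\noindent\emph{Step 4: the lower bounds.}
Consider the bivariate Marshall--Olkin copula with $\tau_{\{1,2\}}=\lambda$ and $\tau_{\{1\}}=\tau_{\{2\}}=1-\lambda$, and repeat one component to reach dimension $d$.
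Its upper tail has order $1$ and parameter $\lambda$.
By lack of memory, $(-\log V_1,-\log V_2)$ is a fixed function of three independent variables: the time of the first shock, which is exponential with rate $2-\lambda$; its type, which has probabilities $(\lambda,1-\lambda,1-\lambda)/(2-\lambda)$; and a standard exponential residual time.
The Kullback--Leibler divergence between the laws with $\lambda=1/2$ and $\lambda=1/2+\zeta$ is therefore $\lesssim\zeta^2$ for $0<\zeta\le1/4$.
Take $\zeta=c_*\epsilon/\sqrt n$ with a small constant $c_*$.
Pinsker's inequality and Lemma~\ref{lem:transfer}(ii) complete the proof.
\qed

\end{document}
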